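# Guarded Planning in Nearest-Neighbor Simulators Converges to Optimistic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded offline reinforcement learning (RL) keeps a treatment policy where data are plentiful, then optimizes and evaluates it in a $k$-nearest-neighbor ($k$-NN) simulator. We ask how much benefit such a policy can appear to deliver, and answer exactly in the large-sample limit. With $m$ continuous action coordinates, $L$-Lipschitz policies and neighborhoods of scale $h$, the simulator behaves like a decision process in which the policy also chooses the law of the next state. That choice has the relative-entropy budget

$$\kappa=\lim\ \frac{m\log\min\{L,1/h\}}{k}.$$

The result covers rewards, safety costs and out-of-distribution costs jointly, and allows the learner to see only a fraction of the simulator's data. Except in degenerate problems, the best reportable value is consistent if and only if $\kappa=0$. For fixed $k$, unrestricted planning becomes myopic. A guarded policy can then report vanishing mortality for a treatment with no effect, even when any fixed fraction less than one of the simulator's data is held out. A vanishing amount of action noise restores consistency.

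## 1 Introduction

Treatment policies usually cannot be tried on patients, so they are often assessed in simulators built from medical records. Yan et al. [1] propose a *guardian* that confines a policy to well-supported state-action pairs. They train and evaluate sepsis policies in $k$-NN simulators and report a 78% reduction in estimated mortality. A guardian addresses extrapolation. With continuous doses, however, a tiny change of action changes which past patients the simulator consults. A policy can therefore select favorable records without leaving the guarded region. How much can it gain this way?

Existing theory gives sufficient conditions for accuracy. Kernel and nearest-neighbor RL are consistent for finite action sets [2–4]. Shrestha et al. [5], also with finite actions, bound the loss of $k$-NN planning with a term of order $\sqrt{\log N/k}$. They attribute its growth in the sample size $N$ to worst-case placement of the data. Giegrich et al. [6] allow continuous actions and prove consistency for a *fixed* policy when $k\to\infty$ and $k/N\to0$. On the negative side, the optimizer's curse is well known [7], and Bastani et al. [8] exhibit large model-based gains when the true effect is zero. To our knowledge, no earlier result identifies the limit of an optimized $k$-NN simulator when consistency fails, or the exact condition under which it fails.

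**Contributions.** (1) We determine the limiting set of reward and cost vectors that trained policies can report, for every budget $\kappa\in[0,\infty]$ and every positive training fraction. This gives the limit of the guarded optimization problem. (2) We derive a necessary and sufficient condition for consistency and identify the policy that is deployed. With continuous actions and unrestricted policies, $k\gg\log N$ is necessary even for uniformly distributed data. (3) We compute the spurious mortality benefit of a placebo, and prove that dithering the action removes the optimism for every $k=o(N)$.

## 2 Problem Statement

**Modeling treatment and its simulator.** Let $\mathcal S=[0,1]^n$ and $\mathcal A=[0,1]^m$, with $n,m\ge1$. Put $\mathcal U=\mathcal S\times\mathcal A$ and $D=n+m$. From $x=(s,a)$, the next state has law $\mathcal T_x$ on $\bar{\mathcal S}=\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes death. We write $Pu=\int u\,dP$.

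A *payoff* is a bounded measurable function $\phi$ on $\mathcal U\cup\{\dagger\}$. With discount $\gamma\in(0,1)$, initial law $\rho_0$ on $\mathcal S$ and death time $\tau$, its value is

$$V^\pi_\phi=\mathbb E\Big[\sum_{t<\tau}\gamma^t\phi(s_t,a_t)+\gamma^\tau\phi(\dagger)\Big].$$

**Assumption 1.** The records $(X_i,S_i^+)$, $i\le N$, are i.i.d., with $X_i\sim F$ and $S_i^+\sim\mathcal T_{X_i}$. The density of $F$ on $\mathcal U$ is bounded above and away from zero. The density of $\mathcal T_x$ with respect to $\mathrm{Leb}+\delta_\dagger$ is positive and jointly continuous. The density of $\rho_0$ is bounded.

Coverage is thus perfect and there is no confounding. Let $\mathcal N(x)$ index the $k$ points $X_i$ nearest to $x$ in Euclidean distance, with ties broken by index. The simulator is

$$\widehat{\mathcal T}_x=\frac1k\sum_{i\in\mathcal N(x)}\delta_{S_i^+},$$

and $\widehat V^\pi_\phi$ denotes value under $\widehat{\mathcal T}$, given the data.

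**Policies and learners.** A policy in $\Pi_L$ draws a sequence of $L$-Lipschitz maps $\psi_t:\mathcal S\to\mathcal A$, using its own randomness, and plays $a_t=\psi_t(s_t)$. For $L=\infty$, all measurable maps are allowed.

Fix $\lambda\in(0,1]$. The first $N_1=\lceil\lambda N\rceil$ records are *training* records, and the rest are *held out*. A *learner* selects, for each $N$, a policy in $\Pi_L$ measurably from the training records. The simulator uses all $N$ records.

**Example scenario.** As we read [1, Appendix G], policies are trained on 60% of the data and evaluated in a $k$-NN model of the complete dataset. This corresponds to $\lambda=0.6$, with $m=2$ dose coordinates. Planning and evaluating in the same simulator corresponds to $\lambda=1$.

**Goal.** We seek all limits of simulated values as $N\to\infty$. Both $k$ and $L$ may depend on $N$, and $k$ may stay bounded. Throughout, Assumption 1 holds and

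$$h:=(k/N)^{1/D},\qquad M:=\min\{L,1/h\}\to\infty,\qquad \frac{m\log M}{k}\to\kappa\in[0,\infty].\tag{1}$$

## 3 Method

Over a state distance of order $h$, a policy can move among about $M^m$ disjoint neighborhoods. It can therefore find local data configurations of probability about $M^{-m}$. Algorithm 1 does so, with details in Appendix C. We show that no learner does better, even by steering toward states where the data are exceptionally favorable.

> **Algorithm 1: Selecting favorable records**
>
> 1. **Input:** training records and a coarse plan of actions and desired outcome frequencies.
> 2. Divide the state space into cells whose size is a small multiple of $h$.
> 3. In each cell, scan order $M^m$ actions near the planned action.
> 4. Keep one whose nearby training records have the desired outcome frequencies.
> 5. Interpolate across cell boundaries to obtain an $L$-Lipschitz policy.

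### 3.1 Constructing the Optimistic Decision Process

For finite nonnegative measures, write $|\nu|$ for total mass and put

$$\mathsf{Ent}(\nu\mid\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu-|\nu|+|\mu|,$$

with value $\infty$ unless $\nu\ll\mu$.

**Definition 1.** For a probability measure $P$ on $\bar{\mathcal S}$ and $\kappa<\infty$, let

$$\mathcal B(P)=\big\{\nu+(1-\lambda)zP:\ z>0,\ \ |\nu|+(1-\lambda)z=1,\ \ \mathsf{Ent}(\nu\mid\lambda zP)\le\kappa\big\}.$$

For $\kappa=\infty$, let $\mathcal B(P)$ contain all probability measures. In the *optimistic process*, a controller chooses at each step an action $a$ and a next-state law in $\mathcal B(\mathcal T_{(s,a)})$. It may randomize and use the history.

Here $zk$ is the expected number of records in a neighborhood, and $k\nu$ counts its training outcomes. The held-out outcomes remain typical. For $\kappa=0$, we have $\mathcal B(P)=\{P\}$. For $\lambda=1$ and finite $\kappa$, it is the ball $\{Q:\mathsf{KL}(Q\|P)\le\kappa\}$.

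Put $\Phi(P,u)=\sup_{Q\in\mathcal B(P)}Qu$. For a continuous payoff $\phi$, the optimal value function of the optimistic process is the unique continuous solution of

$$u(s)=\max_{a}\big\{\phi(s,a)+\gamma\,\Phi(\mathcal T_{(s,a)},u)\big\},\qquad u(\dagger)=\phi(\dagger).\tag{2}$$

This is verified in Appendix A.

### 3.2 Limit of the Simulator with Guardian

For a finite vector $\boldsymbol\phi$ of continuous payoffs, let $\mathcal V$ be the closure of the set of value vectors in the optimistic process. It is compact and convex.

**Theorem 1.**

(a) *For every learner, $\operatorname{dist}(\widehat V^\pi_{\boldsymbol\phi},\mathcal V)\to0$ in probability. If $\lambda=1$, this holds uniformly over $\pi\in\Pi_L$.*

(b) *For every $v\in\mathcal V$, some learner satisfies $\widehat V^\pi_{\boldsymbol\phi}\to v$ in probability.*

*For a single payoff, the largest limit is $\rho_0u$, and deterministic stationary policies attain it.*

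The proof is given in Appendices B–D.

Now let the guardian be $\hat g=\mathbb 1\{\hat q>\beta\}$, where $\hat q$ converges uniformly in probability to a continuous score $q$ on $\mathcal U$. Examples are polynomial scores with convergent coefficients and kernel density scores of fixed bandwidth. Set $\hat g(\dagger)=0$. For continuous reward $r$ and safety costs $c_j$, the guarded problem of [1] is

$$\max_{\pi\in\Pi_L}\widehat V^\pi_r\quad\text{s.t.}\quad\widehat V^\pi_{\hat g}\le\bar c_0,\qquad\widehat V^\pi_{c_j}\le\bar c_j\quad(1\le j\le\ell).\tag{GSRL}$$

Let $\mathsf{OPT}(\mathbf b)$, for $\mathbf b=(\beta,\bar c_0,\dots,\bar c_\ell)$, be the supremum of the same problem in the optimistic process with score $q$. It is nondecreasing in each coordinate, hence continuous at almost every point where it is finite.

**Corollary 1.** *Suppose $\mathsf{OPT}$ is finite and continuous at $\mathbf b$. For every learner and $\varepsilon>0$, the probability of being feasible with simulated reward above $\mathsf{OPT}(\mathbf b)+\varepsilon$ tends to zero. Some learner is feasible with probability tending to one and has simulated reward converging to $\mathsf{OPT}(\mathbf b)$. For $\lambda=1$, the optimal value of (GSRL) converges to $\mathsf{OPT}(\mathbf b)$ in probability.*

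**Connections to scan statistics and robust control.** The one-step mechanism is the Erdős–Rényi law [9]. Deheuvels and Mason [10] obtained functional versions with Poisson entropy balls. Russo and Zou [11] bound selection bias by information, and Bellman equations over KL balls are standard in robust and optimistic control [12, 13]. What we add is that a simulator containing no optimism generates such an equation, with the exact budget (1). The main difficulty is that the visited states are themselves records, which the policy can select. Our counting argument for this is in the spirit of greedy lattice animals [14].

**Practical significance.** The guardian does not enter the budget (1). Its own cost, like each safety cost, is measured under the selected transitions. Simulated feasibility therefore need not imply true feasibility.

### 3.3 Consistency and Sub-optimality

Let $u_0$ be the true optimal value function for a continuous payoff $\phi$.

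**Theorem 2.**

(a) *If $u_0$ is not constant on $\bar{\mathcal S}$, then $\rho_0u=\rho_0u_0$ if and only if $\kappa=0$. Equivalently,*

$$k/\log\min\{L,N/k\}\to\infty.$$

(b) *Suppose $\rho_0$ has positive density and (2) has a unique maximizer $a^*(s)$ for almost every $s$. Let a learner return deterministic stationary policies $\psi_N$ with $\widehat V^{\psi_N}_\phi\to\rho_0u$ in probability. Then, in probability,*

$$\int|\psi_N-a^*|\,ds\to0\qquad\text{and}\qquad V^{\psi_N}_\phi\to V^{a^*}_\phi.$$

*For $\kappa=\infty$, the limit is the myopic policy $a^*(s)=\arg\max_a\phi(s,a)$.*

A small modification prevents this selection of records. Call a policy *$\sigma$-dithered* if it plays $\psi_t(s_t)+\sigma\xi_t$. Here the $\psi_t$ are measurable maps into $[0,1-\sigma]^m$, and the $\xi_t$ are fresh uniform draws from $[0,1]^m$.

**Theorem 3.** *Let $\bar h=((k+\log N)/N)^{1/D}$. If $\sigma\to0$ and $k(\sigma/\bar h)^m/\log N\to\infty$, then the supremum of $\widehat V^\pi_\phi$ over all $\sigma$-dithered policies converges to $\rho_0u_0$ in probability.*

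Both theorems are proved in Appendix E.

**Practical significance.** With fixed $k$, a flexible planner can choose its simulated future at almost no cost, so it stops accounting for the consequences of treatment. Even for $k=1$, dithering at width $N^{-1/(2D)}$ restores the correct optimal value.

## 4 Validation on a Placebo Model

Suppose $\mathcal T_x(\{\dagger\})=p$ for every $x$. Every policy then has the same true discounted mortality,

$$\mathbb E\gamma^\tau=\mathsf{ME}(p):=\frac{\gamma p}{1-\gamma+\gamma p}.$$

Suppose also that the guardian leaves an action available everywhere: $\min_aq(s,a)<\beta$ for all $s$. Put $p_*=\inf\{Q(\{\dagger\}):Q\in\mathcal B(\mathcal T_x)\}$, which does not depend on $x$.

**Corollary 2.** *The smallest limiting simulated mortality is $\mathsf{ME}(p_*)$. It is attained with guardian cost tending to zero. Moreover:*

1. *If $\lambda=1$, then $p_*=0$ exactly when $\kappa\ge\log\frac1{1-p}$.*
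2. *If $\kappa\ge\lambda\log\frac1{1-p}$, then $p_*\le(1-\lambda)p$.*
3. *If $\kappa\ge\log\frac1{\lambda(1-p)}$, then $p_*\le\frac{(1-\lambda)p}{\lambda(1-p)}e^{-\kappa}$.*
4. *Fix $k$ and $\varepsilon>0$. There is a finite $L$, independent of $N$, for which some learner has expected simulated mortality and guardian cost at most $\varepsilon$ for all large $N$.*

The proof is in Appendix F. For rare deaths, a budget of about $\lambda p$ already removes a fraction $\lambda$ of the simulated hazard. Larger budgets also remove the held-out share, because the learner finds tight clusters of training records that crowd out the others.

## 5 Conclusion

Under perfect coverage, optimizing in a nearest-neighbor simulator solves an optimistic control problem with an explicit entropy budget. Guarding the support and mixing held-out records into the simulator do not remove the optimism. Taking $k\gg\log\min\{L,N/k\}$ or dithering the action does.

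## Appendix A: The Optimistic Bellman Equation

Constants $c,C>0$ do not depend on $N$. Balls are closed, and $|E|$ denotes the volume of a set $E$. Assumption 1 gives $F(B(x,\delta))\asymp\delta^D$ for $x\in\mathcal U$ and $\delta\le1$. Put

$$\Lambda(v)=\lambda(e^v-1)+(1-\lambda)v.$$

**Lemma 1.** *For $\kappa<\infty$ and continuous $u$,*

$$\Phi(P,u)=\inf\{y+\kappa/\theta:\ \theta>0,\ y\in\mathbb R,\ P\Lambda(\theta(u-y))<0\}.\tag{3}$$

*For every $\kappa$, the map $x\mapsto\Phi(\mathcal T_x,u)$ is continuous.*

*Proof.* Young's inequality gives $\nu g\le\mathsf{Ent}(\nu\mid\mu)+\mu(e^g-1)$, with equality for $\nu=e^g\mu$. For a probability measure $Q=\nu+(1-\lambda)zP$ and $g=\theta(u-y)$, it follows that

$$\theta(Qu-y)\le\mathsf{Ent}(\nu\mid\lambda zP)+zP\Lambda(g).\tag{4}$$

This proves "$\le$" in (3).

Conversely, let $y_\theta\in[\min u,\max u]$ be the unique root of $P\Lambda(\theta(u-y))=0$. Every $y>y_\theta$ is admissible in (3). Set

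$$g_\theta=\theta(u-y_\theta),\qquad z=(\lambda Pe^{g_\theta}+1-\lambda)^{-1},\qquad\nu=\lambda ze^{g_\theta}P.$$

Let $Q_\theta$ be the resulting law and $I_\theta$ its entropy cost. Equality holds in (4), so $Q_\theta u=y_\theta+I_\theta/\theta$. The cost $I_\theta$ is continuous and tends to zero as $\theta\to0$.

Suppose $\kappa>0$. If $I_\theta=\kappa$ for some $\theta$, then (3) follows. Otherwise $I_\theta<\kappa$ and $y_\theta\le\Phi(P,u)$ for all $\theta$, and we let $\theta\to\infty$. If $\kappa=0$, use $y_\theta\le Q_\theta u\to Pu$ as $\theta\to0$.

Continuity is immediate for $\kappa\in\{0,\infty\}$. Otherwise, (3) gives upper semicontinuity. By convexity, mixing $(\nu,z)$ with $(\lambda P,1)$ shows that the supremum defining $\Phi$ may be restricted to costs strictly below $\kappa$. Such a pair remains admissible at nearby $x'$, because $d\mathcal T_{x'}/d\mathcal T_x\to1$ uniformly. This gives lower semicontinuity. ∎

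The right side of (2) is therefore a monotone $\gamma$-contraction on continuous functions. Let $u$ be its fixed point, and define the continuous gap

$$G(s,a)=u(s)-\phi(s,a)-\gamma\Phi(\mathcal T_{(s,a)},u)\ge0.$$

**Coarse plans.** Fix $\varepsilon>0$. The preceding proof and compactness give a partition of $\mathcal S$ into finitely many congruent cubes $K_j$, $j\ge1$, on each of which $u$ oscillates by at most $\varepsilon$. They also give measures $\nu_j$ and balls $B(a_j,\delta_0)\subset\mathcal A$ such that

$$\phi(x)+\gamma\big(\nu_ju+(1-|\nu_j|)\mathcal T_xu\big)\ge u(s)-\varepsilon\quad\text{for }x=(s,a)\in K_j\times B(a_j,\delta_0).\tag{5}$$

The measures are chosen as follows.

- If $0<\kappa<\infty$, there are $z_j>0$ and $\kappa'<\kappa$ with $|\nu_j|+(1-\lambda)z_j=1$ and $\mathsf{Ent}(\nu_j\mid\lambda z_j\mathcal T_x)\le\kappa'$ for these $x$.
- If $\kappa=\infty$, then $\nu_j$ is a unit mass at a maximizer of $u$.
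- If $\kappa=0$, then $\nu_j=0$.

Telescoping with $G\ge0$ and with (5) shows that the optimal value of the optimistic process is $\rho_0u$.

## Appendix B: Upper Bound

We first show that a policy meets few regions with unusually favorable training data. Partition $\mathcal S$ into $J=\lceil1/h\rceil^n$ congruent cubic cells. For a constant $R$ and a bounded function $g$ on $\bar{\mathcal S}$, define

$$Z_g(x)=\sup_{\delta\le Rh}\Big\{\sum_{i\le N_1:\,X_i\in B(x,\delta)}g(S_i^+)-N_1\int_{B(x,\delta)}\mathcal T_{x'}(e^g-1)\,F(dx')\Big\}.$$

**Lemma 2.** *Let $\kappa<\infty$, and fix $R,\alpha,\varepsilon>0$. Let $\mathcal G_N$ be a deterministic family of at most $3^J$ measurable functions with $|g|\le\alpha$. With probability tending to one, the following holds for every $g\in\mathcal G_N$ and every $L$-Lipschitz $\psi$: at most $J/\sqrt k$ cells contain a state $s$ with $Z_g(s,\psi(s))>k(\kappa+\varepsilon)$.*

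*Proof.* Since $\kappa<\infty$, (1) forces $k\to\infty$.

*Covering the policies.* Partition $\mathcal A$ into congruent cubes of side between $Mh/2$ and $Mh$. For each state cell, record the action cube containing the value of $\psi$ at its center.

If $M=1/h$, there is only one such list. Otherwise $M=L$. The first cell then has at most $(2/h)^m$ options, and a cell adjacent to an already recorded one has at most $C$. Thus there are at most $e^{CJ}$ lists. Given the list, the graph of $\psi$ over each cell lies in a deterministic *block* above that cell, covered by $CM^m$ cubes of side $h$.

*One block.* Temporarily replace the training sample by a Poisson process of intensity $N_1F(dx)\mathcal T_x(ds')$. Round centers and radii to a grid of mesh $h/k$. Every ball centered in the block with radius at most $Rh$ lies between a pair $B^-\subset B^+$ with $NF(B^+\setminus B^-)\le C$. At most $CM^mk^{D+1}$ pairs are needed.

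For any ball between such a pair, the expression defining $Z_g$ is at most

$$\sum_{X_i\in B^-}g(S_i^+)-N_1\int_{B^-}\mathcal T_{x'}(e^g-1)\,F(dx')+\alpha\,\#\{i:X_i\in B^+\setminus B^-\}+C.$$

By the exponential formula for Poisson processes, the exponential of this quantity has mean at most $C$. Call the block *bad* if $Z_g>k(\kappa+\varepsilon)$ somewhere in it. For large $N$, Markov's inequality gives

$$\Pr(\text{bad})\le CM^mk^{D+1}e^{-k(\kappa+\varepsilon)}\le e^{-\varepsilon k/2}.$$

*All blocks.* Badness depends only on records whose state coordinate is within $Rh$ of the cell. The cells therefore split into a bounded number of classes, within each of which these events are independent.

For a fixed list and $g$, the probability of more than $J/\sqrt k$ bad blocks is at most $2^Je^{-c\sqrt kJ}$. Take a union bound over lists and functions. Conditioning on exactly $N_1$ records costs a factor at most $e\sqrt N$. The resulting bound is $e\sqrt N\exp(CJ-c\sqrt kJ)$. It tends to zero because $k\to\infty$ and $\sqrt kJ\ge N^{\min\{1/2,n/D\}}$. ∎

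**Proposition 1.** *Let $\bar G^\pi$ be the mean of $G(s_0,a_0)$ under $\rho_0$ and $\pi$. For every learner,*

$$\mathbb E\big(\widehat V^\pi_\phi-\rho_0u+\bar G^\pi\big)_+\to0.$$

*Proof.* Write $x_t=(s_t,a_t)$. Telescoping in the simulator gives

$$\widehat V^\pi_\phi-\rho_0u=\mathbb E_{\rm sim}\sum_{t<\tau}\gamma^t\Big[\gamma\big(\widehat{\mathcal T}_{x_t}u-\Phi(\mathcal T_{x_t},u)\big)-G(x_t)\Big].\tag{6}$$

For $\kappa=\infty$ we have $\Phi=\max u$, and the claim follows. Let $\kappa<\infty$. By dominated convergence it suffices to prove, for each fixed $H$, that

$$\mathbb E\Big[\big(\widehat{\mathcal T}_{x_H}u-\Phi(\mathcal T_{x_H},u)\big)_+;\ H<\tau\Big]\to0.\tag{7}$$

*Step 1: test functions.* Fix $\varepsilon\in(0,1)$ and $\alpha\ge1$. Lemma 1 and compactness give finitely many functions $g_j=\theta_j(u-y_j)$ and a radius $\delta_1>0$ such that every $x$ has an index $j$ with

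$$y_j+\kappa/\theta_j\le\Phi(\mathcal T_x,u)+\varepsilon,\qquad\mathcal T_{x'}\Lambda(g_j)\le0\quad\text{for }|x'-x|\le\delta_1.\tag{8}$$

Put $\varepsilon'=\varepsilon\min\{1,\min_j\theta_j\}$. Choose $R$ so that, for all $x$ and large $N$,

$$(1-e^{-1})N_1F(B(x,Rh))\ge k(\kappa+2).$$

Apply Lemma 2 with tolerance $\varepsilon'$ to the constants $\pm1$, the $g_j$, and all functions $\alpha\mathbb 1_E$ with $E$ a union of cells. Condition on training data satisfying its conclusion, and on the maps $\psi_t$. The held-out records remain i.i.d.

*Step 2: exceptional states.* Set $E_{H+1}=\emptyset$. For $t=H,\dots,0$, let $E_t$ be the union of the cells containing a state $s$ with

$$Z_g(s,\psi_t(s))>k(\kappa+\varepsilon')\quad\text{for some }g\in\{1,-1,\alpha\mathbb 1_{E_{t+1}}\}\cup\{g_j\}_j.$$

Then $|E_t|\le C/\sqrt k$. Let $A_t$ be the event that $t<\tau$ and $s_l\notin E_l$ for all $l\le t$. On $A_t$, the tests $\pm1$ show that $B(x_t,Rh)$ contains between $k$ and $Ck$ training records. In particular, it contains all $k$ neighbors of $x_t$.

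*Step 3: held-out records are typical along the path.* Let $\Delta_t(x)$ be the supremum of

$$\frac1k\Big|\sum_{i>N_1:\,X_i\in B(x,\delta)}g(S_i^+)-(N-N_1)\int_{B(x,\delta)}\mathcal T_{x'}g\,F(dx')\Big|$$

over $\delta\le Rh$ and $g\in\{\mathbb 1_{E_{t+1}}\}\cup\{g_j\}_j$. For fixed $x$, symmetrize, order the records by distance, and apply Doob's $L^2$ inequality. This gives $\mathbb E\Delta_t(x)\le C/\sqrt k$.

To pass to the random point $x_t$, fix $s_0$. A sequence $\mathbf i=(i_0,\dots,i_{t-1})$ determines a path through $s_{l+1}=S^+_{i_l}$. Let $I(\mathbf i)$ indicate that this path satisfies $A_t$ and that $X_{i_l}\in B(x_l,Rh)$ for all $l<t$. The simulator follows each sequence with probability at most $k^{-t}$, so

$$\mathbb E[\Delta_t(x_t);A_t]\le k^{-t}\sum_{\mathbf i}\mathbb E\big[I(\mathbf i)\,\Delta_t(x_t(\mathbf i))\big].$$

Given the records indexed by $\mathbf i$, both $I(\mathbf i)$ and $x_t(\mathbf i)$ are fixed. Resampling the held-out records among them changes $\Delta_t$ at this point by at most $Ct/k$. Its conditional mean is thus at most $C/\sqrt k+Ct/k$.

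Also $\sum_{\mathbf i}\mathbb EI(\mathbf i)\le(Ck+t)^t$, by summing over the last index repeatedly. Indeed, that index has at most $Ck$ training options, at most $t$ previously used options, and at most $Ck$ new held-out options in conditional expectation. Therefore

$$\mathbb E[\Delta_t(x_t);A_t]\to0\qquad(t\le H).\tag{9}$$

*Step 4: conclusion.* On $A_t$, the test $\alpha\mathbb 1_{E_{t+1}}$ gives

$$\widehat{\mathcal T}_{x_t}(E_{t+1})\le\frac{\kappa+1}{\alpha}+Ce^\alpha|E_{t+1}|+\Delta_t(x_t).$$

Since $\rho_0(E_0)\to0$, summing over $t<H$ yields

$$\Pr(H<\tau,\ A_H^c)\le H(\kappa+1)/\alpha+o(1).$$

Almost surely, no $D+2$ of the $X_i$ lie on one sphere. So $\mathcal N(x)$ differs by at most $D+1$ indices from the set of records in the ball through the $k$th neighbor. On $A_H$, choose $j$ by (8) and add the training and held-out bounds for this ball. Their integral terms sum to $N\int\mathcal T_{x'}\Lambda(g_j)\,F(dx')+O(1)$, which is at most $C$. Hence

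$$\widehat{\mathcal T}_{x_H}g_j\le\kappa+\varepsilon'+\Delta_H(x_H)+C/k,$$

and consequently

$$\widehat{\mathcal T}_{x_H}u\le\Phi(\mathcal T_{x_H},u)+2\varepsilon+C\Delta_H(x_H)+o(1).$$

By (9), the limit superior in (7) is at most $2\varepsilon+2\|u\|_\infty H(\kappa+1)/\alpha$. Let $\alpha\to\infty$ and $\varepsilon\to0$. ∎

If $\lambda=1$, then $\Delta_t=0$. On the event of Lemma 2, these estimates then hold simultaneously for all policies.

## Appendix C: Lower Bound

**Proposition 2.** *Some learner with deterministic stationary policies satisfies $\liminf\mathbb E\widehat V^\pi_\phi\ge\rho_0u$.*

*Proof.* Fix $\varepsilon>0$, a coarse plan (5), and then a small $\eta>0$. Constants may depend on the plan, but depend on $\eta$ only when so marked. Assume first that $\kappa>0$. If $\kappa=\infty$, set $z_j=\eta$.

*Step 1: cells and labels.* For a cube $W$, let $W^-$ be its concentric copy scaled by $1-\eta$. Tile each $K_j^-$ by congruent cubic cells $W$ with diameter in $[\eta^2h/2,\eta^2h]$. Let $K_j^\circ$ be the union of the corresponding $W^-$. It fills a fraction $(1-\eta)^{2n}$ of $K_j$.

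Put $K_0=K_0^\circ=\{\dagger\}$. Give a training record the label $l$ if $S_i^+\in K_l^\circ$, and the label $*$ if there is no such $l$.

*Step 2: the search.* Consider a cell $W\subset K_j$ with center $s_W$, and a point $x=(s_W,a)$. Choose $\delta$ with $NF(B(x,\delta))=z_jk$, and put

$$B^-=B(x,\delta),\qquad B^+=B(x,(1+\eta)\delta).$$

For small $\eta$ and a constant $R$, we have $2\eta h\le\delta\le Rh/2$. When $z_j=\eta$, the lower bound uses $D\ge2$. Also $NF(B^+\setminus B^-)\le C\eta k$.

Call $a$ *successful* if $B^-$ contains exactly $\lfloor k\nu_j(K_l)\rfloor$ training records of each label $l\ne*$, and $B^+$ contains no other training records. Search a grid of spacing $3Rh$ in $B(a_j,c_\eta Mh)$, where $c_\eta\le\delta_0$ is small. There are at least $c'_\eta M^m$ candidates, and their outer balls are disjoint. Let $a_W$ be the first successful candidate, or $a_j$ if there is none.

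Consider the Poisson version of the training sample. The label counts in $B^-$ are independent Poisson variables with means

$$k\lambda z_j\mathcal T_x(K_l)\big(1+O(\eta)+o(1)\big).$$

The number of remaining training records in $B^+$ is independent of them and has mean $O(\eta k)$.

For finite $\kappa$, we have $k\to\infty$. Stirling's formula and the log-sum inequality then give success probability at least $\exp\{-k(\kappa'+C\eta+o(1))\}$. Take $\eta$ so small that $\kappa'+C\eta<\kappa$. For $\kappa=\infty$, Stirling's formula gives success probability at least $e^{-C_\eta k}$ for every $k\ge1$.

In both cases, (1) shows that $M^m$ times this probability tends to infinity. By independence, the search in a given cell succeeds with probability $1-o(1)$, uniformly over cells.

The same holds for the original sample. The search inspects a region of $F$-mass $w\le Ch^n$, and the total variation distance between $\mathrm{Bin}(N_1,w)$ and $\mathrm{Poi}(N_1w)$ is at most $w$ [15].

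*Step 3: the policy.* Choose a Lipschitz map $\psi^0:\mathcal S\to\mathcal A$, independent of $N$, that equals $a_j$ on $K_j^-$. Choose cutoffs $\omega_W:\mathcal S\to[0,1]$ equal to one on $W^-$ and zero off $W$, with Lipschitz constant at most $C/(\eta^3h)$. Set

$$\psi=\psi^0+\sum_j\sum_{W\subset K_j}\omega_W\,(a_W-a_j).$$

This map takes values in $\mathcal A$. Its Lipschitz constant is at most $\mathrm{Lip}(\psi^0)+Cc_\eta M/\eta^3$, which is at most $L$ for small $c_\eta$ and large $N$.

*Step 4: good cells.* Call $W$ *good* if its search succeeds and each of the two selected balls $B^\pm$ contains $k(1-|\nu_j|)$ held-out records, up to an error of $\sqrt\eta\,k$.

Given the training data, these counts are binomial. Their mean absolute deviations from $k(1-|\nu_j|)$ are at most $(C\eta+o(1))k$. For finite $\kappa$ this follows from $k\to\infty$, and for infinite $\kappa$ from $z_j=\eta$ and $|\nu_j|=1$. By Markov's inequality, the set $E=\mathcal S\setminus\bigcup_{W\text{ good}}W^-$ satisfies

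$$\mathbb E|E|\le C\sqrt\eta+o(1).$$

Let $s\in W^-$ with $W$ good, and let $I(s)$ index the records in $B((s,a_W),(1+\eta/2)\delta)$. Since $|s-s_W|\le\eta\delta/2$, this ball lies between $B^-$ and $B^+$. Thus $I(s)$ has $k(1+O(\sqrt\eta)+o(1))$ elements. One of $I(s)$ and $\mathcal N(s,\psi(s))$ contains the other.

Up to total variation error $C\sqrt\eta+o(1)$, the simulator therefore draws from $I(s)$ a training record of label $l$ with probability $\nu_j(K_l)$, and a held-out record with probability $1-|\nu_j|$.

*Step 5: exploring a path.* Condition on all $X_i$ and all training labels. This fixes $\psi$, $E$ and every neighborhood, while the successors $S_i^+$ remain independent. For a held-out record, or a training record with label other than $*$, the conditional density of the successor on $\mathcal S$ is at most $C$.

Reveal successors only when they are drawn. Interrupt the path if it draws an index outside $I(s_t)$, enters $E$, or comes within $2Rh$ of an earlier state. Before interruption, no index in $I(s_t)$ has been drawn earlier. The probability of interruption by time $H$ is therefore at most

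$$C(H+1)\big(\sqrt\eta+\mathbb E|E|+Hh^n\big)+o(1).$$

At an uninterrupted living state $s_t\in K_j$, Step 4 and continuity of $\mathcal T$ give

$$\mathbb E[u(s_{t+1})\mid\text{revealed information}]\ge\nu_ju+(1-|\nu_j|)\mathcal T_{x_t}u-\varepsilon-C\sqrt\eta-o(1).$$

Combining this with (5) and telescoping,

$$\mathbb E\widehat V^\psi_\phi\ge\rho_0u-\frac{2\varepsilon}{1-\gamma}-C\gamma^H-C(H+1)\sqrt\eta-o(1).\tag{10}$$

For $\kappa=0$, omit the search and the labels. Take $\psi=\psi^0$ and $I(s)=\mathcal N(s,\psi^0(s))$. Let $E$ consist of the states outside $\bigcup_jK_j^-$ and those whose neighbor radius exceeds $Rh$. Since $k\to\infty$, a large constant $R$ gives $\mathbb E|E|\le C\eta+o(1)$. Step 5 applies with $\nu_j=0$ and again yields (10).

Finally let $\eta\to0$, $H\to\infty$ and $\varepsilon\to0$, in that order, and take a diagonal sequence of learners. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

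*Proof of Theorem 1.* Proposition 1 shows that the positive part of $\widehat V^\pi_\phi-\rho_0u$ tends to zero in mean. For the learner of Proposition 2, so does the negative part. This proves the assertion about a single payoff.

For (a), apply Proposition 1 to $w\cdot\boldsymbol\phi$, with $w$ in a finite net of the unit ball, and use

$$\operatorname{dist}(v,\mathcal V)=\max_{|w|\le1}\Big(w\cdot v-\max_{v'\in\mathcal V}w\cdot v'\Big).$$

Uniformity for $\lambda=1$ was noted at the end of Appendix B.

For (b), suppose first that $v$ is an exposed point, that is, the unique maximizer of some linear functional $w$ on $\mathcal V$. By (a), the learner of Proposition 2 for $w\cdot\boldsymbol\phi$ has value vector tending to $v$. Randomizing between policies at time zero attains finite convex combinations of such points. By Straszewicz's theorem, a compact convex set in Euclidean space is the closed convex hull of its exposed points [16]. A diagonal argument finishes the proof. ∎

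*Proof of Corollary 1.* Choose continuous payoffs $\chi^\pm$, zero at $\dagger$, with

$$\mathbb 1\{q>\beta+2\varepsilon\}\le\chi^-\le\mathbb 1\{q>\beta+\varepsilon\},\qquad\mathbb 1\{q>\beta-\varepsilon\}\le\chi^+\le\mathbb 1\{q>\beta-2\varepsilon\}.$$

With probability tending to one, $\chi^-\le\hat g\le\chi^+$.

Theorem 1(a) for $(r,\chi^-,c_1,\dots,c_\ell)$ bounds feasible rewards by $\mathsf{OPT}(\mathbf b+2\varepsilon\mathbf 1)+\varepsilon$. Theorem 1(b), with $\chi^+$ in place of $\chi^-$, gives a feasible learner with reward at least $\mathsf{OPT}(\mathbf b-2\varepsilon\mathbf 1)-\varepsilon$. Both statements hold with probability tending to one. Let $\varepsilon\to0$ along a diagonal sequence. ∎

## Appendix E: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (a) If $\kappa=0$, then $u=u_0$. Let $\kappa>0$, and construct $Q_\theta$ as in Lemma 1 from $u_0$ and $P=\mathcal T_x$. For small $\theta$, it belongs to $\mathcal B(P)$. Its density relative to $P$ is a strictly increasing function of $u_0$, and $u_0$ is not $P$-almost surely constant. Hence $\Phi(\mathcal T_x,u_0)>\mathcal T_xu_0$ for every $x$. Monotone iteration of (2) from $u_0$ gives $u>u_0$ on $\mathcal S$.

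(b) Proposition 1 gives $\int G(s,\psi_N(s))\,d\rho_0\to0$ in probability. For almost every $s$, the continuous function $G(s,\cdot)$ vanishes only at $a^*(s)$. Thus $\int|\psi_N-a^*|\,ds\to0$ in probability.

True state laws have uniformly bounded densities, and $x\mapsto\mathcal T_x$ is uniformly continuous in total variation. By induction, the true state law at each time converges to that under $a^*$, so the values converge. For $\kappa=\infty$, the term $\Phi=\max u$ does not depend on the action. ∎

*Proof of Theorem 3.* Chernoff's bound on a grid shows that, with probability tending to one, all neighbor radii are at most $C\bar h$. Condition on such $X_i$. The weights

$$w_i(s,a)=k^{-1}\Pr\nolimits_\xi\{i\in\mathcal N(s,a+\sigma\xi)\}$$

sum to one and satisfy $w_i\le C(\bar h/\sigma)^m/k=o(1/\log N)$. They vanish unless $X_i$ is within $C(\bar h+\sigma)$ of $(s,a)$. Put

$$e(s,a)=\sum_iw_i(s,a)u_0(S_i^+)-\mathcal T_{(s,a)}u_0.$$

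For each $\varepsilon>0$, Hoeffding's inequality shows that $\Pr(|e(s,a)|>\varepsilon)$ decays faster than every power of $N$, uniformly in $(s,a)$. The same holds at $s=S_j^+$: condition on $S_j^+$ and note that its own term is $o(1)$.

The weighted sum is $C/\sigma$-Lipschitz in $a$, and the hypothesis implies $\sigma\ge N^{-2}$ eventually. A union bound over a net of polynomial size gives, in probability,

$$\max_{j:\,S_j^+\ne\dagger}\ \sup_a|e(S_j^+,a)|\to0,\qquad\int\sup_a|e(s,a)|\,d\rho_0\to0.$$

After time zero, the simulator visits only the states $S_j^+$. Telescoping with $u_0$ thus bounds every dithered value by $\rho_0u_0+o_P(1)$. For the matching lower bound, dither a true optimal policy after projecting it onto $[0,1-\sigma]^m$. ∎

## Appendix F: Proof of Corollary 2

Let $P=\mathcal T_x$. By the log-sum inequality, making $\nu$ proportional to $P$ on $\mathcal S$, with the same mass there, cannot increase its cost. So $p_*$ depends only on $p,\lambda,\kappa$.

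For $\phi=-\mathbb 1_{\{\dagger\}}$, the solution of (2) equals $-\mathsf{ME}(p_*)$ on $\mathcal S$, and every action is optimal. By compactness, we can choose piecewise constant actions with $q\le\beta-2\varepsilon$ for some $\varepsilon>0$. Theorem 1(b), applied to mortality and the payoff $\chi^+$ of Appendix D, gives the first assertion.

For item 1, the least KL divergence from $P$ of a law with no mass at $\dagger$ is $\log\frac1{1-p}$.

For items 2 and 3, take $z\le1$, $w=1-(1-\lambda)z$ and $\nu=wP(\cdot\mid\mathcal S)$. The resulting death probability is $(1-\lambda)zp$. Since $\lambda z\le w\le1$, the cost satisfies

$$w\log\frac{w}{\lambda z(1-p)}-w+\lambda z\le\log\frac1{\lambda z(1-p)}.$$

At $z=1$, the left side is $\lambda\log\frac1{1-p}$, which proves item 2. Taking $z=e^{-\kappa}/(\lambda(1-p))$ proves item 3 for finite $\kappa$. For $\kappa=\infty$, $p_*=0$ by definition.

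If item 4 failed, there would be $N_1'<N_2'<\cdots$ such that no learner meets the bound at $N=N_j'$ with $L=j$. Put $L_N=j$ for $N_j'\le N<N_{j+1}'$. Then $\kappa=\infty$, which contradicts the first assertion. ∎

## Appendix G: Limitations

The results are asymptotic. They assume independent transitions and uniform resampling among neighbors. For $\lambda=1$, exact planning attains the limit. For $\lambda<1$, our learner uses a coarse plan derived from the true model, so the theorem describes the worst case that the evaluation protocol permits.

We ran no experiments and make no claim about how much of the improvement reported in [1] comes from this mechanism. That depends on $k$, the optimizer and the action noise of the trained policy.
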